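# EXACT CONVERGENCE RATE AND AN ENTROPY FORMULA FOR INPUT-CONSTRAINED RECEDING HORIZON CONTROL WITH RANDOM REFERENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exponent at which receding horizon control converges for a linear-quadratic tracking problem with polytopic input constraints and a stationary ergodic reference $d$. The plant is time invariant and controllable, with linearly independent inputs and an invertible state matrix $A$ of spectral radius at most one. Nothing is assumed about the active sets. If $d$ has finite variance and finite entropy rate, we prove that the decay exponents $\gamma_1\le\dots\le\gamma_n$ of the optimal closed-loop matrices sum to $h(d)-h(e)-\log|\det A|$, where $h$ is the differential entropy rate and $e$ is the optimal tracking error. If $d$ also has positive and bounded conditional densities, then $\gamma_1>0$. The strategy with horizon $N$ and lag $L\le\alpha N$, $\alpha<1$, then has maximal error $\exp(-\gamma_1(N-L)+o(N))$ almost surely over any fixed number of horizon lengths, and no strategy with the same preview has a better exponent. For a generator with a small ramp limit $U$, no capacity limits, and white Gaussian demand, the exponent is asymptotic to a constant times $U^{2/3}\log(1/U)$.

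**Key words.** receding horizon control, input constraints, Lyapunov exponents, entropy rate

**AMS subject classifications.** 49N10, 93B45, 37H15, 94A17

## 1. Introduction

Receding horizon control (RHC) replaces a long optimal control problem by a sequence of short ones. The lag $L$ strategy plans $N$ steps ahead, applies $L$ controls, and plans again. The horizon needed for a given accuracy depends on how fast the result approaches the solution of the long problem.

Xu and Anitescu [18] bound the error by $C\rho^{N-L}$ for constrained linear-quadratic problems and suitable lags. They assume that the plant stays uniformly controllable when the active constraints are frozen. Related sensitivity bounds for nonlinear problems appear in [12, 14], and [9] treats lag one and inexact predictions, again under conditions on the active constraints. Some condition is needed, since under a two-sided ramp limit sensitivity may fail to decay exponentially [9]. Worst-case performance under ramp limits is studied in [2]. Without constraints, the rate is governed by the algebraic Riccati equation [3, 19]. Lower bounds for all algorithms with finite preview are known for unconstrained control [19] and for quadratic switching costs [8].

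The controllability hypothesis of [18] limits the length of every run of saturated controls, so the resulting $\rho$ reflects the worst stretch of the data. The experiments in [18], on a ramp-limited generator, show a rate that increases with the ramp limit. In this work, we ask what the true exponent is when the controls saturate repeatedly, and which property of the reference determines it. We consider the problem

$$\min\ \frac12\sum_{k=t}^{T-1}\left(|u_k|^2+|x_{k+1}-d_{k+1}|^2\right)\quad\text{s.t.}\quad x_{k+1}=Ax_k+Bu_k,\quad u_k\in\mathcal U,\quad x_t\text{ given},\tag{1.1}$$

where $x_k\in\mathbb R^n$ and $d$ is a realization of a stationary process. Constant positive definite weights reduce to this form by a change of variables.

Let $e$ be the tracking error of the stationary optimal solution. Let $\gamma_1\le\dots\le\gamma_n$ be the decay exponents of the products of the closed-loop matrices of [18] along that solution. Under Assumption 2.1, which in particular requires $A$ to be invertible with spectral radius at most one, Theorem 2.7 gives

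$$\gamma_1+\dots+\gamma_n=h(d)-h(e)-\log|\det A|.\tag{1.2}$$

Under the additional noise condition in Assumption 3.1, Theorems 3.6 and 3.7 show that $\gamma_1$ is positive, is the exact almost sure exponent of RHC on time intervals of order $N$, and is optimal for the available preview. For a scalar integrator, *the convergence exponent therefore equals the entropy per step that optimal tracking removes from the reference*. For $n>1$, (1.2) bounds the exponent from above. Theorem 4.1 uses (1.2) to evaluate the exponent of a slowly ramping generator under white Gaussian demand.

Our proofs draw on several known ideas. Without constraints, (1.2) is a classical logarithmic integral for a linear filter. Entropy versions of Bode's integral are known for nonlinear causal loops [20] and for loops with preview [10]. Formula (1.2) is also analogous to those of Pesin [13] and Thouless [16]. To our knowledge, no such identity has been proved for constrained optimal control or related to the convergence of RHC. Stationary adjoint variables and the monotone pairing of state and adjoint differences come from turnpike theory [1, 4]. Deducing nonzero exponents from such monotonicity follows the idea of [17].

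Section 2 proves the entropy formula, Section 3 identifies the RHC exponent, and Section 4 treats the generator. Two auxiliary proofs are given in the Appendix.

## 2. Input-constrained problem with a stationary reference

We write $h$ for differential entropy, $H$ for discrete entropy, and $\mathrm{KL}$ for relative entropy. For a stationary integrable process, $h(Y)=\lim_T h(Y_{1:T})/T=\inf_T h(Y_{1:T})/T$. The following assumption is in force throughout.

**ASSUMPTION 2.1.**

*(a) $A$ is invertible with spectral radius at most one, $B$ has full column rank, and $(A,B)$ is controllable.*

*(b) $\mathcal U$ is a polytope containing the ball of radius $4\kappa>0$ about the origin.*

*(c) $(d_k)_{k\in\mathbb Z}$ is stationary and ergodic, $\mathbb E|d_0|^2<\infty$, and $h(d)>-\infty$.*

The letters $C,c$ denote deterministic positive constants, and $\operatorname{poly}(T)$ denotes a bound $C(1+T)^C$. Thus $\|A^k\|\le\operatorname{poly}(k)$. In almost sure statements, $O(\cdot)$ and $o(\cdot)$ may depend on the realization.

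### 2.1. Finite intervals

Let $\Pi$ be the projection onto $\mathcal U$. Let $P(u)$ be the orthogonal projector onto the null space of the constraints active at $u$. There is a finite union $\mathcal H$ of hyperplanes such that, on each component of its complement, $P(\Pi(v))$ is constant and equals the derivative of $\Pi$.

We call $z_k=(x_k,\lambda_k)$ an *extremal* if

$$v_k=-B^\top\lambda_k,\quad u_k=\Pi(v_k),\quad x_{k+1}=Ax_k+Bu_k,\quad \lambda_k=A^\top\lambda_{k+1}+x_{k+1}-d_{k+1}.\tag{2.1}$$

With $\lambda_T=0$, these are the KKT conditions of (1.1). The one-step map $z_k\mapsto z_{k+1}$ and its inverse are $C$-Lipschitz.

For two extremals, denote the differences of $x,\lambda,u,v,d$ by $\xi,\mu,\delta u,\delta v,\delta d$, and put

$$p_k=A^\top\mu_k,\qquad q_k=\langle\delta v_k,\delta u_k\rangle\ge|\delta u_k|^2,\qquad S_k=-\langle p_k,\xi_k\rangle .$$

Whenever $\xi'_{k+1}=A\xi'_k+Bw_k$, substitution gives

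$$\langle p_k,\xi'_k\rangle-\langle p_{k+1},\xi'_{k+1}\rangle=\langle\xi_{k+1}-\delta d_{k+1},\xi'_{k+1}\rangle+\langle\delta v_k,w_k\rangle .\tag{2.2}$$

In particular,

$$S_{k+1}-S_k=|\xi_{k+1}|^2+q_k-\langle\delta d_{k+1},\xi_{k+1}\rangle .\tag{2.3}$$

If $\delta d=0$, then $S$ is nondecreasing. Averaging the slopes of $\Pi$ along a segment also shows that

$$\xi_{k+1}=A\xi_k-BP_kB^\top\mu_k,\qquad\mu_k=A^\top\mu_{k+1}+\xi_{k+1}\tag{2.4}$$

for some symmetric $0\preceq P_k\preceq I$. Identities (2.2) and (2.3) hold for every system of the form (2.4), with $\delta u_k=P_k\delta v_k$.

**LEMMA 2.2.** *There is exactly one extremal on $[t,T]$ with $x_t=a$ and $\lambda_T=b$. It is Lipschitz in $(a,b)$ with constant $\operatorname{poly}(T-t)$. The same statements hold for (2.4).*

*Proof.* Such extremals are the KKT points of the strictly convex problem (1.1) with $\langle b,Ax_T\rangle$ added to the objective. For a difference of two of them, let $X^2=\sum_{t<k\le T}|\xi_k|^2$. The adjoint equation gives $|\mu_k|\le\operatorname{poly}(T-t)(|\mu_T|+X)$, and (2.3) gives $X^2\le|p_T|X+|p_t||\xi_t|$. Together they yield the Lipschitz bound. For (2.4), the same estimate gives uniqueness and hence existence. ∎

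Consequently, the solutions of (2.4) satisfy

$$\xi_T=\Phi_{t,T}\,\xi_t-Gp_T,\qquad p_t=V\xi_t+\Phi_{t,T}^\top\,p_T,\tag{2.5}$$

with matrices of norm at most $\operatorname{poly}(T-t)$. The transpose appears because, by (2.2), $\langle p_k,\xi'_k\rangle-\langle p'_k,\xi_k\rangle$ is constant for any two solutions. By (2.3), $V\succeq0$. Substituting $\mu_k=K_{k+1}\xi_{k+1}$ gives $\Phi_{t,T}=D_{T-1}\cdots D_t$, where

$$K_T=I,\qquad D_k=(I+BP_kB^\top K_{k+1})^{-1}A,\qquad K_k=I+A^\top K_{k+1}D_k .$$

When $P_k=P(u_k)$, these are the Riccati and closed-loop matrices of [18, Definition 2.6]. The next lemma interprets their determinants as a change of volume.

**LEMMA 2.3.** *Fix $x_0=a$ and $\lambda_T=b$, and use (2.1) to express $d$ and $e=d-x$ in terms of $\lambda_{0:T-1}$. The map $\lambda_{0:T-1}\mapsto e_{1:T}$ is affine and preserves volume. The map $\mathcal F_{a,b}:\lambda_{0:T-1}\mapsto d_{1:T}$ is a piecewise affine homeomorphism. Almost everywhere, its absolute Jacobian determinant is*

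$$\Theta_T=|\det A|^T/|\det\Phi_{0,T}|\in[1,C^T],\qquad\text{where }P_k=P(u_k).$$

*Proof.* The first claim follows from the triangular relation $e_{k+1}=A^\top\lambda_{k+1}-\lambda_k$. The continuous piecewise affine map $\mathcal F_{a,b}$ is bijective by Lemma 2.2.

Let $\mathcal G$ map $u_{0:T-1}$ to $x_{1:T}$ from the zero initial state, and let $\mathcal P=\operatorname{diag}(P_k)$. Then $\delta v=\mathcal G^\top\delta e$, so

$$\delta x=\mathcal G\mathcal P\mathcal G^\top\delta e,\qquad\delta d=(I+\mathcal G\mathcal P\mathcal G^\top)\,\delta e.\tag{2.6}$$

Hence $\Theta_T=\det(I+\mathcal P\mathcal G^\top\mathcal G\mathcal P)\ge1$. This matrix is the Hessian of the unconstrained problem with input matrices $BP_k$. Eliminating $u_{T-1},\dots,u_0$ in turn produces the pivots $I+P_kB^\top K_{k+1}BP_k$, whose determinants are $\det A/\det D_k$. Finally, (2.6) shows that $\Theta_T$ is largest when $\mathcal P=I$. In that case controllability bounds $K_k$ uniformly. ∎

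### 2.2. The entropy formula

A *stationary feasible pair* is a square integrable process $(x,u)$ that satisfies the constraints of (1.1) on $\mathbb Z$ and is a shift-equivariant function of $d$. It may depend on the future of $d$. Its cost is $J=\frac12\mathbb E(|u_0|^2+|x_0-d_0|^2)$.

**LEMMA 2.4.** *A unique stationary feasible pair $(x^*,u^*)$ has minimal cost $J^*$. There is an integrable shift-equivariant $\lambda^*$ such that $z^*=(x^*,\lambda^*)$ is an extremal with controls $u^*$.*

*Proof.* See Appendix A.1. ∎

From now on $e=d-x^*$ and $P_k^*=P(u_k^*)$. Let $s_1\ge\dots\ge s_n$ denote singular values.

**PROPOSITION 2.5.** *There are constants $0\le\gamma_1\le\dots\le\gamma_n<\infty$ such that, for $P_k=P_k^*$, almost surely*

$$\max_{0\le t\le T}\big|\log s_i(\Phi_{t,T})+\gamma_i(T-t)\big|=o(T).$$

*This remains true if the $P_k$ are changed on the first and last $o(T)$ steps of $[t,T]$.*

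*Proof.* By (2.5), the transfer matrix from $(\xi_t,p_t)$ to $(\xi_T,p_T)$ is

$$\mathcal T_{t,T}=\begin{bmatrix}I&-G\\0&I\end{bmatrix}\begin{bmatrix}\Phi_{t,T}&0\\0&\Phi_{t,T}^{-\top}\end{bmatrix}\begin{bmatrix}I&0\\-V&I\end{bmatrix}.$$

The $n$ smallest singular values of the middle factor are the numbers $\min(s_i,1/s_i)$, where $s_i=s_i(\Phi_{t,T})\le\operatorname{poly}(T)$. Thus the $n$ smallest singular values of $\mathcal T_{t,T}$ equal the $s_i$ up to polynomial factors.

The one-step transfer matrices are stationary, ergodic, and bounded together with their inverses. For such matrices, the multiplicative ergodic theorem in the form of [6] states that almost surely $\mathcal T_{0,T}=Y_T\Lambda^T$, where $\log\|Y_T^{\pm1}\|=o(T)$ and $\Lambda\succ0$ has deterministic eigenvalues. Therefore $\mathcal T_{t,T}=Y_T\Lambda^{T-t}Y_t^{-1}$. Take the numbers $e^{-\gamma_i}$ to be the $n$ smallest eigenvalues of $\Lambda$. Changing $o(T)$ factors at either end changes singular values by a factor $e^{o(T)}$. ∎

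We use two standard properties of relative entropy [5]. It is lower semicontinuous under weak convergence, and

$$\mathbb E_\pi g\le\mathrm{KL}(\pi\|\nu)+\log\mathbb E_\nu e^{g}\qquad(g\ge0).\tag{2.7}$$

**LEMMA 2.6.** *Let $X,Y$ be stationary integrable processes in $\mathbb R^n$ with $h(X)>-\infty$. For each $T$, let $f_Z$ be a piecewise affine homeomorphism of $\mathbb R^{nT}$ selected by a discrete random variable $Z=Z_T$ of finite entropy. Suppose that its log-Jacobian is bounded for each $T$ and that $|f_Z(X_{1:T})-Y_{1:T}|\to0$ uniformly. Then*

$$h(Y)\ge h(X)+\liminf_T\frac1T\Big(\mathbb E\log|\det f_Z'(X_{1:T})|-H(Z)\Big).$$

*Proof.* Put $Y'=f_Z(X_{1:T})$. A change of variables conditional on $Z$ gives

$$h(Y')\ge h(Y'\mid Z)\ge h(X_{1:T})-H(Z)+\mathbb E\log|\det f'_Z|.$$

For a product Laplace law $\nu$, we have $h(W)=\mathbb E\|W\|_1+\text{const}-\mathrm{KL}(W\|\nu)$. Hence $h$ is upper semicontinuous under convergence in law and of first moments. Cut $Y'$ into blocks of a fixed length $j$. They converge in this sense to $Y_{1:j}$, uniformly in their position, and the entropy of the leftover block is bounded above. Subadditivity gives $\limsup_T h(Y')/T\le h(Y_{1:j})/j$. Now let $j\to\infty$. ∎

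**THEOREM 2.7.** *Under Assumption 2.1, $h(e)$ is finite and*

$$\gamma_1+\dots+\gamma_n=h(d)-h(e)-\log|\det A|.$$

*Moreover, the margins $\varrho_k=\operatorname{dist}(v_k^*,\mathcal H)$ almost surely satisfy*

$$\min_{0\le k\le T}\varrho_k\ge e^{-o(T)}.\tag{2.8}$$

*Proof.* Let $\Gamma=\sum_i\gamma_i+\log|\det A|$, and let $\Theta_T^*$ be the value of $\Theta_T$ for the projectors $P_k^*$. Proposition 2.5 and bounded convergence give $\mathbb E\log\Theta^*_T/T\to\Gamma$.

Fix $\epsilon>0$. Let $Z=(a,b)$ be $(x_0^*,\lambda_T^*)$ rounded to the grid of mesh $e^{-\epsilon T}$. The first moments are bounded in $T$, so $H(Z)\le2n\epsilon T+C$. By Lemma 2.2,

$$\big|\mathcal F_Z^{-1}(d_{1:T})-\lambda^*_{0:T-1}\big|\le\operatorname{poly}(T)e^{-\epsilon T}.\tag{2.9}$$

Lemma 2.6 and the bound $\Theta_T\le C^T$ now give $h(\lambda^*)>-\infty$.

It follows that $\lambda_0^*$ has finite relative entropy with respect to the Laplace law $\nu$. Since $B^\top$ is onto, the set $\{\lambda:-B^\top\lambda\in\mathcal H\}$ is a finite union of hyperplanes. Hence $\varrho_0^{-1/2}$, as a function of $\lambda_0^*$, is $\nu$-integrable. By (2.7), $\mathbb E\log^+(1/\varrho_0)<\infty$. Stationarity and the Borel–Cantelli lemma give (2.8).

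By (2.8) and (2.9), the adjoint sequences $\mathcal F_Z^{-1}(d_{1:T})$ and $\lambda^*$ almost surely have the same active sets for all large $T$. Bounded convergence and a second use of Lemma 2.6 give

$$h(\lambda^*)\ge h(d)-\Gamma-2n\epsilon .$$

In the other direction, the $k$th entry of $\mathcal F_Z(\lambda^*_{0:T-1})-d_{1:T}$ is $A^k(a-x_0^*)$, plus $A^\top(b-\lambda_T^*)$ when $k=T$. This difference tends to zero uniformly, so

$$h(d)\ge h(\lambda^*)+\Gamma-2n\epsilon .$$

Finally, the volume-preserving map of Lemma 2.3 and its inverse depend on $b$ with Lipschitz constant $\operatorname{poly}(T)$. Applying Lemma 2.6 to both gives $|h(e)-h(\lambda^*)|\le2n\epsilon$. Let $\epsilon\to0$. ∎

For scalar plants, any feasible tracking policy now gives a bound on the rate. Write $\mathcal N(Y)=\exp(2h(Y)-1)/(2\pi)$ for the entropy power.

**COROLLARY 2.8.** *If $n=1$ and $J$ is the cost of any stationary feasible pair, then*

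$$\exp(-2\gamma_1)=A^2\,\frac{\mathcal N(e)}{\mathcal N(d)}\le\frac{2A^2J}{\mathcal N(d)}.$$

*Proof.* Use Theorem 2.7 and $\mathcal N(e)\le\mathbb Ee_0^2\le2J^*\le2J$. ∎

## 3. Lag L receding horizon strategy

The exponents $\gamma_i$ describe infinitesimal perturbations. Truncating the horizon is a perturbation of order one and changes active sets. We show that $\gamma_1$ nevertheless governs its effect, under the following assumption, which holds throughout this section.

**ASSUMPTION 3.1.** *Given $(d_j)_{j\ne0}$, the variable $d_0$ has an everywhere positive density bounded by a deterministic constant.*

An example is any stationary ergodic square integrable signal plus independent, nondegenerate white Gaussian noise, however small. We call an extremal *tame* if $\sum_{|k|\le T}|z_k|=O(T)$. By the ergodic theorem, $z^*$ is almost surely tame and $z_k^*=o(k)$.

**LEMMA 3.2.** *Consider two tame extremals, either on $\mathbb Z$ or on $[0,\infty)$ with the same initial state. If $\delta d\in\ell^2$, then $S_k\to0$ as $k\to\infty$, and $\sum_k(|\xi_{k+1}|^2+q_k)\le\|\delta d\|_{\ell^2}^2$.*

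*Proof.* By tameness, $(\xi_k,\mu_k)$ is bounded along a sequence tending to each infinite end. Summing (2.3) between such times shows that $\xi\in\ell^2$ and $q\in\ell^1$. Thus $S_k$ converges at each infinite end. The limit is zero because $\xi_k\to0$. The sum in the statement therefore equals $\langle\delta d,\xi\rangle$, and the Cauchy–Schwarz inequality applies. ∎

**LEMMA 3.3.**

*(a) Almost surely, from every state at time $0$ there is a feasible trajectory $(x',u')$ such that $u'$ vanishes on $n$ consecutive steps, $u'_k=u_k^*$ for large $k$, and $x'-x^*\in\ell^2$.*

*(b) With positive probability, $|u_k^*|\le\kappa$ for $0\le k<n$.*

*Proof.* See Appendix A.2. ∎

We call $[k,k+n]$ a *free window* of an extremal if $|u_j|\le2\kappa$ for $k\le j<k+n$. By Lemma 3.3(b) and the ergodic theorem, almost surely $z^*$ and every extremal converging to it have the following property:

$$\text{each }[k,l]\subset[0,T]\text{ contains at least }c(l-k)-o(T)\text{ disjoint free windows.}\tag{3.1}$$

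Define $\phi(s)=\log s$ for $0<s\le1$ and $\phi(s)=2(\sqrt s-1)$ for $s\ge1$. Note that $\log s\le\phi(s)$.

**LEMMA 3.4.** *Suppose that two extremals have the same reference on $[k,k+n]$ and that this window is free for one of them. Let $\Delta=S_{k+n}-S_k$.*

*(a) $|\xi_k|+|\mu_k|\le C(\sqrt\Delta+\Delta)$.*

*(b) If $S_kS_{k+n}>0$, then $\big|\phi(|S_{k+n}|)-\phi(|S_k|)\big|\ge c$.*

*Proof.* The free extremal has $v_j=u_j$, and the ball of radius $2\kappa$ about this point lies in $\mathcal U$. Testing the projection inequality of the other extremal on that ball gives

$$2\kappa|\delta v_j-\delta u_j|\le\langle\delta v_j-\delta u_j,\delta u_j\rangle\le q_j .$$

Hence $|B^\top\mu_j|\le\sqrt\Delta+\Delta/(2\kappa)$ for $k\le j<k+n$. The adjoint equation shows that $\mu_j$ is within $C\sqrt\Delta$ of $(A^\top)^{k+n-1-j}\mu_{k+n-1}$. Controllability therefore bounds $\mu_{k+n-1}$, and then $\mu_k$. Together with $\xi_k=A^{-1}(\xi_{k+1}-B\delta u_k)$, this proves (a).

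By (a), both $|S_k|$ and $|S_{k+n}|$ are at most $C(\Delta+\Delta^2)$. Thus $\phi'(s)=1/\min(s,\sqrt s)\ge c/\Delta$ between these two values. Integration proves (b). ∎

Fix a deterministic initial state $x_0$.

**PROPOSITION 3.5.** *Almost surely, the following hold.*

*(a) There is an extremal $z^\infty$ on $[0,\infty)$ from $x_0$ with $|z_k^\infty-z_k^*|=O(e^{-ck})$.*

*(b) For each $\epsilon>0$ and all large $T$, the solution $z$ of (1.1) on $[t,T]$ from $x_t^\infty$ satisfies $|z_k-z_k^\infty|\le e^{-c\epsilon T}$ whenever $0\le t\le k\le(1-\epsilon)T$.*

*Proof.* (a) Take the extremal on $[0,T]$ from $x_0$ with $\lambda_T=\lambda_T^*$, and subtract $z^*$. Then $S_T=0$ and $\mathcal E:=-S_0=\sum_k(|\xi_{k+1}|^2+q_k)$. Apply Lemma 3.3(a) to the initial state $x_0^*+2\xi_0$. Summing (2.2) gives

$$2\mathcal E=\sum_k\langle\xi_{k+1},x'_{k+1}-x^*_{k+1}\rangle+\sum_k\langle\delta v_k,u'_k-u_k^*\rangle .$$

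The last sum is supported on a finite set independent of $T$. By the projection inequality, each of its terms is at most $q_k+\langle u_k-v_k^*,u'_k-u_k\rangle$. Since $\mathcal U$ is bounded, $2\mathcal E\le O(\sqrt{\mathcal E})+\mathcal E+O(1)$. Thus $\mathcal E$ is bounded in $T$.

Lemma 3.4(a) at the first free window now bounds $\mu_0$. A subsequence converges to an extremal $z^\infty$ for which $S_k\le0$ for all $k$. By (3.1) and Lemma 3.4(b), $|S_k|$ decays exponentially. Apply Lemma 3.4(a) at the first free window after $k$, and return to time $k$ by $o(k)$ inverse one-step maps. This proves (a).

(b) Now subtract $z^\infty$ from $z$. We have $S_t=0$ and $|\xi_T|^2\le S_T\le|p_T||\xi_T|$. Therefore

$$S_T\le|A^\top\lambda_T^\infty|^2=o(T^2),\tag{3.2}$$

and $\phi(S_T)\le o(T)$. By (3.1) and Lemma 3.4(b), $S_k\le\exp(o(T)-c(T-k))$, uniformly in $t$ and $k$. Lemma 3.4(a) at the next free window completes the proof as before. ∎

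In particular, $z^\infty$ is tame and is the limit of the full-horizon solutions on $[0,T]$. By (2.8), there is a random $k_0$ such that

$$|v_k^\infty-v_k^*|\le\varrho_k/2\qquad(k\ge k_0).\tag{3.3}$$

We first bound the accuracy of every strategy. The bound holds even if only one reference value is withheld.

**THEOREM 3.6.** *Under Assumptions 2.1 and 3.1, let $k=k(N)$ and $T=T(N)$ be deterministic integers with $N/2\le k<T\le2N$. Let $\hat x_N$ be any measurable function of $(d_j)_{j\ne T}$. Then, almost surely,*

$$|\hat x_N-x_k^\infty|\ge\exp\big(-\gamma_1(T-k)-o(N)\big).$$

*Proof.* Fix $\epsilon>0$, and let $\eta>0$ be small compared with $\epsilon$ and with $1$. Let $E_N$ be the event that $z^\infty$ exists and is tame, $|d_T|\le N$, and:

- every subinterval of $[0,3N]$ of length $\eta N$ contains a free window of $z^\infty$;
- $\operatorname{dist}(v_j^\infty,\mathcal H)\ge e^{-\eta N}$ for $k\le j<T$;
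- the matrix $\Phi=\Phi_{k,T-1}$ along $z^\infty$ has norm at least $e^{-\gamma_1(T-k)-\eta N}$.

By Proposition 2.5, (2.8), (3.1), and (3.3), almost surely $E_N$ holds for all large $N$. Let $E_N'$ be the part of $E_N$ on which $|\hat x_N-x_k^\infty|\le e^{-\gamma_1(T-k)-3\epsilon N}$. It suffices to prove that $\sum_N\mathbb P(E_N')<\infty$. Write $X\lesssim Y$ if $X\le e^{C\eta N}Y$ for all $N$ beyond a deterministic threshold, with $C$ independent of $\eta$.

Take two references in $E'_N$ that differ only at time $T$, by a vector $y$ with $|y|\le e^{-\epsilon N}$. Subtract their extremals $z^\infty$. By Lemma 3.2, $\sum_j(|\xi_{j+1}|^2+q_j)\le|y|^2\le1$. The part of this sum before a time $j<T$ equals $S_j$, and the part after $T$ equals $-S_T$. Apply Lemma 3.4(a) to a free window within $\eta N$ steps before $j$ in the first case, and after $T$ in the second. The one-step maps then give $|\mu_j|^2\lesssim|S_j|\le|p_j||\xi_j|$. Thus

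$$|\mu_j|\lesssim|\xi_j|\le|y|\qquad(k\le j\le T).\tag{3.4}$$

Lemma 2.2 on $[0,T-1]$ and one further step give $|\xi_T|\lesssim|\mu_{T-1}|$. Since $y=\xi_T+A^\top\mu_T-\mu_{T-1}$, we obtain

$$|y|\lesssim|p_{T-1}|\lesssim|y|.\tag{3.5}$$

By (3.4) and the margin condition, the two values of $v_j$ lie in the same component of the complement of $\mathcal H$ for $k\le j<T$. Hence (2.5) applies with the matrix $\Phi$. Both references produce the same $\hat x_N$, so

$$|\Phi^\top p_{T-1}|=|p_k-V\xi_k|\lesssim|\xi_k|\le2e^{-\gamma_1(T-k)-3\epsilon N}.$$

The component of $p_{T-1}$ along a leading left singular vector of $\Phi$ is therefore $\lesssim e^{-3\epsilon N}$.

Now fix $(d_j)_{j\ne T}$ and a cube of diameter $e^{-\epsilon N}$. Let $Y$ be the set of values $d_T$ in that cube for which $E_N'$ holds, and compare all points of $Y$ with one of them. The map $d_T\mapsto A^\top\lambda_{T-1}^\infty$ sends $Y$ into a box with one side $\lesssim e^{-3\epsilon N}$ and the other sides $\lesssim e^{-\epsilon N}$. By (3.5), it is injective on $Y$ and its inverse has Lipschitz constant $\lesssim1$. Thus $Y$ has volume $\lesssim e^{-(n+2)\epsilon N}$.

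The ball $|d_T|\le N$ is covered by $\lesssim e^{n\epsilon N}$ such cubes. The bound on the conditional density gives $\mathbb P(E_N')\lesssim e^{-2\epsilon N}$, which is summable for small $\eta$. ∎

The *lag $L$ strategy* starts from $\tilde x_0=x_0$. At each time $t_i=iL$, it solves (1.1) on $[t_i,t_i+N]$ from $\tilde x_{t_i}$ and applies the first $L$ controls.

**THEOREM 3.7.** *Under Assumptions 2.1 and 3.1, $\gamma_1>0$. Fix an integer $R\ge1$, a number $\alpha<1$, and deterministic lags $1\le L=L(N)\le\alpha N$. Then, almost surely as $N\to\infty$,*

$$\max_{0\le k\le RN}|\tilde x_k-x_k^\infty|=\exp\big(-\gamma_1(N-L)+o(N)\big).$$

*Proof. Positivity.* Take a solution of (2.4) on $[0,T]$ with $P_k=P_k^*$ and $p_T=0$. The margins are positive, so after scaling down it is a difference between an extremal and $z^*$, with $|S_0|\le1$. By (3.1) and Lemma 3.4(b),

$$|\xi_T|^2\le|S_{T-1}|\le e^{-cT+o(T)}|S_0|\le e^{-cT+o(T)}|\xi_0|^2 .$$

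Hence $\gamma_1>0$.

*Lower bound.* Let $k=L\lfloor N/L\rfloor\in[N/2,N]$. The state $\tilde x_k$ depends only on references up to time $k+N-L$. Apply Theorem 3.6 with $T=k+N-L+1$.

*Upper bound.* Fix $0<\epsilon<(1-\alpha)/3$ and put $T_*=(R+1)N$. Let $t\le RN$, and let $a$ be any state with $|a-x_t^\infty|\le e^{-\gamma_1\epsilon N}$. Compare the solutions of (1.1) from $a$ on $[t,t+N]$ and on $[t,T_*]$.

Put $l=t+\lfloor(1-\epsilon)N\rfloor$. By Proposition 3.5(b) and Lemma 2.2, both solutions are within $e^{-c'N}$ of $z^\infty$ on $[t,l]$, for some $c'=c'(\epsilon,R)>0$. By (2.8) and (3.3), their difference solves (2.4) there with $P_j=P_j^*$ for $j\ge k_0$. Since $\xi_t=0$ and $V\succeq0$, equations (2.3) and (2.5) give

$$|\xi_k|^2\le S_k=-\langle\xi_k,V\xi_k+\Phi_{k,l}^\top p_l\rangle\le|\xi_k|\,\|\Phi_{k,l}\|\,|p_l| .$$

By Proposition 2.5, uniformly in $t$ and $a$,

$$|\xi_k|\le\delta_N:=\exp\big(-\gamma_1(N-L-\epsilon N)+o(N)\big)\qquad(t\le k\le t+L).\tag{3.6}$$

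Let $y^i$ be the optimal state trajectory on $[t_i,T_*]$ from $\tilde x_{t_i}$. The same argument, applied to $y^0$ and $x^\infty$ with $l=T_*-\lceil\epsilon N\rceil$, gives $|y_k^0-x_k^\infty|\le\delta_N$ for $k\le RN$. We claim that

$$|y_k^i-x_k^\infty|\le(1+i\operatorname{poly}(N))\,\delta_N\qquad(t_i\le k\le RN).$$

Suppose this holds for $i$. Since $i\le RN$ and $N-L-\epsilon N\ge2\epsilon N$, the state $a=\tilde x_{t_i}$ is admissible in (3.6) for large $N$. Thus $|\tilde x_k-y_k^i|\le\delta_N$ on $[t_i,t_{i+1}]$. Lemma 2.2 on $[t_{i+1},T_*]$ gives $|y_k^{i+1}-y_k^i|\le\operatorname{poly}(N)\delta_N$, which proves the claim by induction. The RHC error is therefore at most $\operatorname{poly}(N)\delta_N$. Let $\epsilon\to0$. ∎

The control error has the same exponent, because $B$ is injective and $\|A^k\|\le\operatorname{poly}(k)$.

## 4. The production cost model

Remove the capacity limits from the production model of [18, Section 4]. After completing the square and rescaling the demand, it becomes

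$$\min\ \frac12\sum_k\big((x_{k+1}-d_{k+1})^2+ru_k^2\big)\quad\text{s.t.}\quad x_{k+1}=x_k+u_k,\quad|u_k|\le U.\tag{4.1}$$

Rescaling the control gives (1.1) with $A=1$ and $B=r^{-1/2}$. Step $k$ is unsaturated exactly when $|\lambda_k|<rU$, and $\gamma_1=h(d)-h(e)$.

For a standard Brownian motion $W$ and an integer $j\ge1$, define

$$w_j=\mathbb E\max\Big\{\int_0^jf\,dW-\frac12\int_0^jf^2\,dt\ :\ f(0)=0,\ f\text{ is 1-Lipschitz}\Big\},$$

where the first integral is defined by integration by parts.

**THEOREM 4.1.** *The limit $c_*=\lim_j w_j/j$ exists and lies in $(0,\infty)$. Fix $r>0$, and let the $d_k$ be independent, identically distributed Gaussian variables with variance $\sigma^2$. As $U/\sigma\to0$, the RHC exponent of (4.1) satisfies*

$$\gamma_1=\frac89\,c_*\Big(\frac U\sigma\Big)^{2/3}\log\frac\sigma U+O\Big(\Big(\frac U\sigma\Big)^{2/3}\Big).$$

*If $\zeta=1-2J^*/\sigma^2$ is the fraction of cost saved relative to the best constant output, then $\gamma_1=\frac23\,\zeta\log(1/\zeta)+O(\zeta)$.*

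*Proof.* By translation and scaling, it suffices to treat mean zero and $\sigma=1$. Take $x_0=0$ and $M=U^{-2/3}$. Constants may depend on $r$ but not on $U\le1$.

*Step 1: the saving.* For the moment let $\sigma\in[1/2,2]$ vary, and put

$$\Psi_T(\sigma)=\frac1T\,\mathbb E\max\sum_{k=1}^T\Big(d_kx_k-\frac12x_k^2-\frac r2u_{k-1}^2\Big),$$

with the maximum taken over feasible trajectories. By Proposition 3.5(a) and (3.2), the $\ell^2$ distance from the maximizer to $(x^*,u^*)$ is bounded in probability as $T\to\infty$. The maximum lies between $0$ and $\frac12\sum d_k^2$. The ergodic theorem and uniform integrability therefore give $\Psi_T\to\Psi:=\sigma^2/2-J^*$.

Write $d_k=\sigma(W_k-W_{k-1})$. Feasible trajectories are exactly the samples $x_k=f(k)$ of $U$-Lipschitz functions with $f(0)=0$. The sum above differs from $\sigma\int_0^Tf\,dW-\frac12\int_0^Tf^2$ by at most

$$CU\sum_{k=1}^T\Big(1+|x_k|+\int_{k-1}^k|W_t-W_{k-1}|\,dt\Big).$$

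Each of the two objectives is nonnegative at its maximizer. This forces $\mathbb E\sum x_k^2\le CT$ for both maximizers, so the expected maxima differ by at most $CUT$.

Let $\ell=(\sigma/U)^{2/3}$. When $T/\ell$ is an integer, the substitution $f(t)=U\ell g(t/\ell)$ shows that the continuous expected maximum is $\sigma^2w_{T/\ell}$. For $\sigma=1$ and integer $\ell$, all limit points of $w_j/j$ thus lie within $C\ell^{-1/2}$ of $\ell\Psi$. Letting $\ell\to\infty$ shows that $c_*$ exists and is finite. To see that it is positive, place on each unit interval a tent of small fixed height, with the sign that makes its Wiener integral positive. The gain is linear in the height and the loss is quadratic.

We obtain, first for rational $\ell$ and then for all $\ell$ by monotonicity in $U$,

$$\Psi(\sigma)=c_*\sigma^{4/3}U^{2/3}+O(U).\tag{4.2}$$

*Step 2: degrees of freedom.* Return to $\sigma=1$, and let $\tau=\operatorname{tr}(\partial x_{1:T}/\partial d_{1:T})$ for the solution on $[0,T]$. As in shape-restricted regression [11], Gaussian integration by parts gives $\mathbb E\tau=\mathbb E\sum d_kx_k$. Hence $\mathbb E\tau/T$ is a subgradient of the convex function $\Psi_T$ at $1$. Fix a limit point $\bar\tau$ of $\mathbb E\tau/T$. It is a subgradient of $\Psi$, so difference quotients of (4.2) with step $U^{1/6}$ give

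$$\bar\tau=\tfrac43c_*M^{-1}\big(1+O(U^{1/6})\big).\tag{4.3}$$

Let $t_1<\dots<t_F$ be the unsaturated steps of this solution, and put $l_i=t_{i+1}-t_i$ with $t_{F+1}=T$. By Proposition 3.5 and (2.8), its active sets agree with those of $z^*$ except on the first and last $o(T)$ steps. Proposition 2.5, the ergodic theorem, and bounded convergence give

$$\mathbb E\log\Theta_T/T\to\gamma_1,\qquad\mathbb EF/T\to\beta:=\mathbb P(|\lambda_0^*|<rU).$$

*Step 3: upper bound.* Let $\nu_1,\dots,\nu_F$ be the nonzero eigenvalues of $\mathcal G\mathcal P\mathcal G^\top$. By (2.6),

$$\Theta_T=\prod_i(1+\nu_i),\qquad\tau=\sum_i\frac{\nu_i}{1+\nu_i}\le F.$$

In particular, $\bar\tau\le\beta$. A state variation generated by the unsaturated controls takes a constant value $y_i$ on $(t_i,t_{i+1}]$. Thus the $\nu_i$ are the eigenvalues of the form $\sum l_iy_i^2$ relative to $r\sum(y_i-y_{i-1})^2$, where $y_0=0$.

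Taking determinants gives $\prod\nu_i=\prod(l_i/r)$. The min–max principle gives $\nu_i\ge l_i/(4r)$ after both lists are sorted. Therefore

$$\log\Theta_T\le\sum_i\log l_i+CF,\qquad\tau\ge\sum_i\frac{l_i}{l_i+4r}\ge\frac F{1+4r}.$$

For $l\ge1$ we have $\log l\le\frac l{l+4r}\log M+\frac lM+4r$. Summing over $i$ gives $\log\Theta_T\le\tau(\log M+C)+T/M$. Hence

$$\gamma_1\le\bar\tau(\log M+C)+1/M.\tag{4.4}$$

*Step 4: lower bound.* Since $\mathbb Ee_0^2\le2J^*\le1$, the entropy formula gives

$$\lim_T\frac1T\mathrm{KL}(e_{1:T}\|d_{1:T})=h(d)-h(e)-\frac12(1-\mathbb Ee_0^2)\le\gamma_1.$$

For $g\in\mathbb R^T$, call a set of times in $\{0,\dots,T\}$ *balanced* if $|\sum_{i<k\le j}g_k|\le2rU$ for all consecutive members $i<j$. Let $Z(g)$ be the largest size of a balanced set. Because $e_k=\lambda_k^*-\lambda_{k-1}^*$, the unsaturated steps of $z^*$ are balanced for $e$. Thus $\mathbb EZ(e_{1:T})\ge\beta T$.

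For the white noise $d$, a given set with gaps $l_i$ is balanced with probability at most $\prod_i2rUl_i^{-1/2}$. Put $\vartheta=\log(M/(8r))$, which is positive for small $U$. Summing over all sets and using $\sum l_i\le T$, we find

$$\mathbb E\exp(\vartheta Z(d_{1:T}))\le(T+1)e^{\vartheta+T/M}\sum_{j\ge0}\Big(2rUe^\vartheta\sum_{l\ge1}l^{-1/2}e^{-l/M}\Big)^j\le2(T+1)e^{\vartheta+T/M}.$$

The last step uses $\sum_l l^{-1/2}e^{-l/M}\le2\sqrt M$ and $U\sqrt M=1/M$. Inequality (2.7) now yields

$$\gamma_1\ge\beta\vartheta-1/M\ge\bar\tau(\log M-C)-1/M.\tag{4.5}$$

Combining (4.3)–(4.5) with $\log M=\frac23\log(1/U)$ proves the first formula. The second follows from $\zeta=2\Psi(1)$ and (4.2). ∎

For white Gaussian demand, Theorem 4.1 quantifies the dependence on the ramp limit observed in [18]. The leading term does not depend on the ramping cost $r$.

## 5. Conclusions

For the input-constrained plants and noisy stationary references considered here, RHC has an exact almost sure exponent, and this exponent is optimal for the available preview. No condition on the active sets is needed. The sum of all decay exponents is fixed by the entropy rates of the reference and of the optimal tracking error.

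The results have several limits. Theorem 3.7 covers a fixed number of horizon lengths. It is neither a mean-square estimate nor a bound uniform over all time, and rare long saturated runs may dominate those quantities. We have not treated state constraints, which can make $D_k$ singular, or exponentially unstable plants. For $n>1$, the entropy formula does not determine $\gamma_1$ individually. We also do not know $c_*$ in closed form.

## Appendix A. Proofs of auxiliary results

### A.1. Proof of Lemma 2.4

Let $\theta$ be the shift, and identify an equivariant process with its value at time zero. The stationary feasible pairs form a closed convex subset of $L^2$ containing zero. Strong convexity gives a unique minimizer.

For $\epsilon>0$, drop the dynamics and add $\mathbb E|Ax+Bu-x\circ\theta|^2/(2\epsilon)$ to the cost. The minimizer $(x^\epsilon,u^\epsilon)$ has penalized cost at most $J^*$. As $\epsilon\to0$, its weak limit points are therefore feasible and optimal. The costs converge to $J^*$, so $(x^\epsilon,u^\epsilon)\to(x^*,u^*)$ strongly in $L^2$.

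Put $\lambda^\epsilon=(Ax^\epsilon+Bu^\epsilon-x^\epsilon\circ\theta)/\epsilon$ and $v^\epsilon=-B^\top\lambda^\epsilon$. The optimality conditions are

$$u^\epsilon=\Pi(v^\epsilon),\qquad\lambda^\epsilon\circ\theta^{-1}=A^\top\lambda^\epsilon+x^\epsilon-d_0.\tag{A.1}$$

Pairing the second equation with $x^\epsilon$ gives

$$\mathbb E\langle v^\epsilon,u^\epsilon\rangle+\epsilon\,\mathbb E|\lambda^\epsilon|^2=\mathbb E\langle d_0-x^\epsilon,x^\epsilon\rangle\le\tfrac14\mathbb E|d_0|^2 .$$

The projection inequality gives $4\kappa|v^\epsilon-u^\epsilon|\le\langle v^\epsilon-u^\epsilon,u^\epsilon\rangle$. Hence $B^\top\lambda^\epsilon$ is bounded in $L^1$. Iterating (A.1) bounds $B^\top(A^\top)^j\lambda^\epsilon$ in $L^1$ for $j<n$. By controllability, $\lambda^\epsilon$ is bounded in $L^1$.

Choose a sequence $\epsilon\to0$ along which $(x^\epsilon,u^\epsilon)$ converges almost surely. Komlós' theorem [7] states that an $L^1$-bounded sequence has a subsequence whose Cesàro means converge almost surely to an integrable limit. Let $\lambda^*$ be such a limit for $\lambda^\epsilon$. It satisfies the adjoint equation.

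Since $\mathcal U$ is a polytope, its normal cone at $u^\epsilon$ is eventually contained in its normal cone at $u^*$. The latter is closed and convex, so it contains $-B^\top\lambda^*-u^*$. Thus $u^*=\Pi(-B^\top\lambda^*)$. ∎

### A.2. Proof of Lemma 3.3

(a) We use the standard bounded controllability argument; compare [15]. Pass to the quotient by the stable subspace of $A$. The quotient system is controllable, and all its eigenvalues have modulus one. In that system, the set of states reachable from zero in $M$ steps with $|u_k|\le\kappa$ has support function $\kappa\sum_{j<M}|B^\top(A^\top)^jw|$.

For $w\ne0$, the vectors $(A^\top)^jw$ do not tend to zero, so controllability makes this sum increase to infinity. By compactness, the divergence is uniform on the unit sphere. The reachable sets therefore eventually contain any given ball. Reversing time gives the same statement for the states that can be steered to zero.

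Steer the initial state to zero in the quotient and apply zero control for at least $n$ steps. Then steer to the image of $x_M^*$, choosing a large $M$ from a subsequence along which $x^*$ is bounded. Apply $u^*$ from time $M$ onward. The difference $x'-x^*$ then lies in the stable subspace and decays exponentially.

(b) Apply (a) from $x_0^*$, and extend $(x',u')$ by $(x^*,u^*)$ to negative times. Where $u_k'\ne u_k^*$, choose $\lambda'_k$ with $-B^\top\lambda_k'=u_k'$. Elsewhere put $\lambda_k'=\lambda_k^*$. Define $d'$ by the adjoint equation. Then $z'$ is a tame extremal for $d'$, and $d'-d\in\ell^2$.

For large $M$, the references that agree with $d$ outside $[-M,M]$ and lie at $\ell^2$ distance less than $\kappa$ from $d'$ form a nonempty open set in the coordinates $d_{-M:M}$. By Lemma 3.2, every tame extremal for such a reference has $n$ consecutive controls of norm at most $\kappa$.

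Suppose that (b) fails. By stationarity, the set $\Omega_0$ of references for which $z^*$ is a tame extremal with no such run has probability one. Assumption 3.1, applied to one coordinate at a time, shows that the law of $d$ is equivalent to the product of Lebesgue measure in $d_{-M:M}$ and the law of the remaining coordinates. Thus, for almost every $d$ and every $M$, Lebesgue-almost every modification of $d$ on $[-M,M]$ lies in $\Omega_0$. This contradicts the existence of the open set just constructed. ∎
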